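# Optimal Growth with Indivisibilities, Storable Goods, and Linear Utility: Cycles in Finite Time and a Turnpike over a Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies optimal growth with $n$ goods, a nonconvex technology, and linear utility. Every good has positive marginal utility and can be stored without loss. With finitely many production plans, all optimal paths at a given discount factor stay in one finite set of stocks. Except at isolated discount factors, the value of consumption becomes periodic in finite time. The coefficients need not be rational or generic.

We then let the discount factor $\delta$ approach one, starting from a stock that allows all goods to be accumulated. For any compact technology with a unique golden rule mixture of plans, optimal paths concentrate, in discounted frequency, on $d+1\le n$ plans. The limiting stocks project onto a rotation of the $d$-dimensional torus. For almost every finite technology, all other plans are abandoned in finite time when $\delta$ is close to one. In each ergodic component of the limit, a point of the torus then determines the value of consumption at all dates, up to finitely many possibilities. If in addition $d\ge1$, a robust case when $n\ge2$, the limit is aperiodic and the length of the shortest optimal cycle lies between two powers of $1/(1-\delta)$.

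*Keywords:* Nonconvex technology; indivisibilities; multisector growth; cycles; turnpike; linear utility.

## 1 Introduction

Turnpike theory asks where an optimally managed economy goes in the long run. With several goods, the standard answer is a steady state near the golden rule, and it rests on convexity (Scheinkman, 1976; McKenzie, 1986). Indivisibilities are the most elementary reason for convexity to fail (Scarf, 1981). This paper shows what replaces the steady state when production is indivisible, goods are storable, and utility is linear.

With one good, nonconvex models are well understood through the work of Clark (1971), Majumdar and Nermuth (1982), Majumdar and Mitra (1983), and Mitra and Ray (1984). Our starting point is Kamihigashi and Roy (2004), who obtained two conclusions under linear utility without even assuming continuity. First, a path that avoids extinction arrives at a steady state after finitely many periods. Second, a patient planner ends up near the golden rule.

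With several goods, optimal paths can be chaotic even in linear programs (Nishimura and Yano, 1996). Multidimensional results that dispense with convexity typically yield an unspecified turnpike set for a generic objective (Zaslavski, 2006), or assume that a periodic orbit is optimal (Müller and Grüne, 2016).

We obtain counterparts of both conclusions for any number of goods. The first holds for every finite set of production plans. At a given discount factor, optimal stocks belong to one finite set, whatever the initial stock (Proposition 4.1). Except at isolated discount factors, the value of consumption is therefore eventually periodic along every optimal path (Proposition 4.2). This is not a feature of the feasible set: stocks are continuous variables, and lot sizes may be incommensurable. Simple threshold rules for choosing among translations can produce irrational rotations and Cantor attractors (Boshernitzan and Kornfeld, 1995). The result itself fails if some good has zero marginal utility (Section 7).

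The second conclusion changes form. The golden rule is now a mixture of $d+1\le n$ plans. For any compact technology with a unique such mixture, the limiting stocks of a patient, productive economy project onto a rotation of the $d$-dimensional torus (Proposition 5.1). With one good, the torus is necessarily a point.

For almost every finite technology we prove more. A patient, productive economy never collapses, and after finitely many periods it uses only the golden rule plans (Proposition 6.1). In each ergodic component of the limit, the position on the torus determines the value of consumption at all dates, up to finitely many possibilities. When $d\ge1$, this turnpike is aperiodic but has zero entropy (Proposition 6.2). It is approached through cycles of diverging length (Proposition 6.3).

Several ingredients are borrowed. We use the value loss method (Gale, 1967; McKenzie, 1986), the partial gain identity of Kamihigashi and Roy (2004), and the comparison of rational functions of the discount factor due to Blackwell (1962). The reduction to an optimal basis and a quotient group parallels Gomory's (1965) treatment of static integer programs. The torus factor of a system of $d+1$ translations comes from Adler et al. (2010). Volk (2017) showed that the attractor of such a system covers the torus finitely many times when the rotation is ergodic. He starts from a map with regular pieces on a bounded region, a structure that our optimal policies are not known to have. Hajek (1985) proved optimality of rotation sequences in a binary scheduling problem under a convexity condition. To our knowledge, the results of Sections 4 and 6 are new.

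Storage without loss is used throughout, and investment is reversible. Our results therefore do not contain those of Kamihigashi and Roy (2004).

Section 2 sets up the model, and Section 3 collects two tools. Section 4 treats a fixed discount factor. Section 5 studies the golden rule for general technologies. Section 6 proves the turnpike theorems for finite technologies. Section 7 solves an example in every dimension.

## 2 The Model

There are $n$ goods, indexed by superscripts. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $x\gg x'$ for strict inequality in every coordinate.

A *plan* $e=(k(e),a(e))$ consists of an input $k(e)\in\mathbb R^n_+$ and a net output $a(e)\ge-k(e)$. It returns $k(e)+a(e)$ one period later. The *technology* is a set $F$ of plans. A plan describes the production of the whole economy, so it may combine many processes. Given an initial stock $y\in\mathbb R^n_+$, the problem is

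$$\max\ \sum_{t=0}^\infty\delta^t\,p\cdot c_t\tag{2.1}$$

subject to $c_0+x_0=y$ and, for all $t\ge0$,

$$c_{t+1}+x_{t+1}=x_t+a(e_t),\qquad c_t\ge0,\qquad e_t\in F,\qquad x_t\ge k(e_t).\tag{2.2}$$

Here $c_t$ is consumption and $x_t$ is the stock left after consumption. The part of $x_t$ not used as input is stored. We call $u_t=p\cdot c_t$ the *value of consumption*. A path $\{c_t,x_t,e_t\}$ is *feasible* if it satisfies the constraints, and *optimal* if it solves the problem. Two assumptions are always in force.

**Assumption 2.1.** $\delta\in(0,1)$ and $p\gg0$.

**Assumption 2.2.** $F$ is compact and contains the idle plan $(0,0)$.

For example, let $n=1$ and let $f\ge0$ be upper semicontinuous. The set $F=\{(x,z-x):0\le x\le\hat x,\ 0\le z\le f(x)\}$ gives the one-sector model with bounded inputs, reversible investment, and an option to store.

Fix $M>0$ with $\|k(e)\|,\|a(e)\|\le M$ on $F$. Feasible paths satisfy $c_t+x_t\le y+tM\mathbf 1$. They thus form a compact set in the product topology, on which (2.1) is continuous. Hence optimal paths exist. Every tail of an optimal path is optimal.

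## 3 Useful Properties

### 3.1 Unneeded Stocks

Summation by parts gives, for every feasible path,

$$\sum_{t=0}^\infty\delta^tu_t=p\cdot y+\sum_{t=0}^\infty\delta^t\,[\delta\,p\cdot a(e_t)-(1-\delta)\,p\cdot x_t].\tag{3.1}$$

The bracket corresponds to the partial gain of Kamihigashi and Roy (2004). For $s\ge t$, define

$$\sigma_t^j=x_t^j-k^j(e_t),\qquad \rho^j(t,s)=k^j(e_s)-\sum_{r=t}^{s-1}a^j(e_r),$$

$$m^j(t,s)=x_t^j-\rho^j(t,s)=\sigma_s^j+\sum_{r=t+1}^sc_r^j\ \ge0.\tag{3.2}$$

We call $\sigma_t^j$ the *slack* in good $j$. The amount $m^j(t,s)$ is the part of $x_t^j$ that is not needed for the plan at date $s$.

**Lemma 3.1.** *Let $C=M(p\cdot\mathbf 1)/\min_jp^j$. Along any optimal path, for all $j$, $t\ge0$, and $T\ge1$,*

$$\min_{t\le s<t+T}m^j(t,s)\le\frac{C\delta^T}{(1-\delta)^2}.$$

*In particular, $\inf_{s\ge t}m^j(t,s)=0$.*

*Proof.* Let $\eta$ be the minimum. For $t\le s<t+T$, keep the plan $e_s$ and lower $x_s^j$ by

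$$\eta_s=\max\Big\{0,\ \eta-\sum_{r=t+1}^sc_r^j\Big\}.$$

From date $t+T$ on, hold no stock and use the idle plan. The new path is feasible because $\eta_s\le\sigma_s^j$ and $\eta_{s-1}-\eta_s\le c_s^j$. No stock has increased. By (3.1), the objective changes by at least

$$\delta^t\Big[(1-\delta)p^j\eta-\frac{\delta^TM(p\cdot\mathbf 1)}{1-\delta}\Big],$$

which cannot be positive. □

**Corollary 3.1.** *Along an optimal path, if $c_r^j>0$ and $r>t$, then $x_t^j=\max_{t\le s<r}\rho^j(t,s)$. In particular, $\sigma_t^j>0$ implies $c_{t+1}^j=0$.*

*Proof.* For $s\ge r$ we have $m^j(t,s)\ge c_r^j>0$. The infimum in Lemma 3.1 is therefore attained at some $s<r$. □

### 3.2 Ordering Plans

The following is a crude version of a familiar rounding result (Tijdeman, 1980).

**Lemma 3.2.** *Take at most $n$ plans with net outputs $a_i$, and weights $\pi_i>0$ summing to one. There is a sequence of these plans whose first $t$ terms have total net output within $n^2M$ of $t\sum_i\pi_ia_i$, for every $t$. If all $T\pi_i$ are integers, plan $i$ occurs exactly $T\pi_i$ times among the first $T$ terms.*

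*Proof.* Let $N_i(t)$ count plan $i$ among the first $t$ terms. Choose as the next term any $i$ with $N_i(t)\le t\pi_i$. The differences $N_i(t)-t\pi_i$ then remain below one and sum to zero. They are thus at most $n$ in absolute value, and they vanish when they are all integers. □

## 4 Convergence in Finite Time

This section assumes that $F$ is finite. The coefficients of the plans are otherwise arbitrary.

**Proposition 4.1.** *Let $F$ be finite and $\bar\delta\in(0,1)$. There is a finite set $S\subset\mathbb R_+^n$ such that, for every $\delta\le\bar\delta$, every optimal path from every initial stock satisfies $x_t\in S$ for all $t\ge0$.*

The proof is in Subsection 4.1. We first draw the main consequence.

**Proposition 4.2.** *Let $F$, $\bar\delta$, and $S$ be as in Proposition 4.1.*

*(i) For every $\delta\le\bar\delta$ and every $y$, some optimal path from $y$ is periodic from date $|S|$ on, with period at most $|S|$.*

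*(ii) For all but finitely many $\delta\le\bar\delta$, the sequence $\{u_t\}$ has this property along every optimal path from every $y$.*

*Proof.* Form a finite graph on $S$. Whenever $x\ge k(e)$ and $x+a(e)\ge x'$, include an arc $(x,e,x')$ with reward $p\cdot(x+a(e)-x')$. The idle plan gives a loop at every node.

By Proposition 4.1, an optimal path is an optimal walk from $x_0$, and any other optimal walk from $x_0$ also gives an optimal path. Call an arc optimal if it attains the maximum in the Bellman equation of the graph. Selecting one optimal arc at each node gives an optimal stationary policy. Following it proves (i).

The payoff of a stationary policy from a node is a rational function of $\delta$, whose power series coefficients are the successive rewards. There are finitely many such functions. Exclude the finitely many $\delta$ at which two distinct ones agree.

At any remaining $\delta$, all optimal stationary policies give the same reward sequence $U(x)$ from a node $x$. Every optimal arc from $x$ to $x'$ belongs to such a policy. Hence $U(x)$ consists of the reward on that arc followed by $U(x')$. An optimal walk uses only optimal arcs, so $(u_1,u_2,\dots)=U(x_0)$. This proves (ii). □

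The exceptions in (ii) allow for ties like those in Kamihigashi and Roy (2004, Proposition 3.2). Part (ii) concerns $u_t$ because the order of two plans may have no effect on consumption.

### 4.1 Proof of Proposition 4.1

Fix a good $j$ and omit the superscript. In this subsection, a path is any path that is optimal for some $\delta\le\bar\delta$. Put $\epsilon_T=C\bar\delta^T/(1-\bar\delta)^2$. By Lemma 3.1 and (3.2), any $T$ consecutive dates include one with slack at most $\epsilon_T$.

Define a linear form on $\mathbb R^F\times\mathbb R^F$ by

$$\varphi(z',z'')=\sum_{e\in F}[z'_e\,a(e)+z''_e\,k(e)].\tag{4.1}$$

Let $\iota_e$ be the unit vector of plan $e$. For dates $t<s$ on a path, set

$$z(t,s)=\Big(\sum_{r=t}^{s-1}\iota_{e_r},\ \iota_{e_t}-\iota_{e_s}\Big).$$

These integer vectors satisfy

$$z(t,s)+z(s,s')=z(t,s'),\qquad\|z(t,s)\|\le s-t,\qquad\varphi(z(t,s))=m(t,s)-\sigma_t.\tag{4.2}$$

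Call $(t,s)$ an *$\epsilon$-return* if $\sigma_t\le\epsilon$ and $m(t,s)\le\epsilon$. Let $V(\epsilon)$ be the linear span of the vectors $z(t,s)$ over all $\epsilon$-returns on all paths. These subspaces of a finite-dimensional space shrink as $\epsilon$ decreases. Hence there are $\epsilon^*>0$ and $V$ with $V(\epsilon)=V$ for all $\epsilon\in(0,\epsilon^*]$.

**Lemma 4.1.** *$\varphi$ vanishes on $V$.*

*Proof.* Assume $h=\dim V\ge1$, and take $T$ with $2\epsilon_T\le\epsilon^*$. Cut any $\epsilon_T$-return at all intermediate dates with slack at most $\epsilon_T$. Each piece has length at most $T$. Each piece is also a $2\epsilon_T$-return, because consumption over the whole return is at most $\epsilon_T$.

Since $V(\epsilon_T)=V(2\epsilon_T)=V$, it follows from (4.2) that $V$ has a basis of integer vectors $z_1,\dots,z_h$ with

$$\|z_i\|\le T,\qquad|\varphi(z_i)|\le2\epsilon_T.$$

The matrix of this basis has a nonzero $h\times h$ minor, whose absolute value is at least one. By Cramer's rule, the coefficients of any $v\in V$ in this basis are at most $h!\,T^{h-1}\|v\|$ in absolute value. Thus

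$$|\varphi(v)|\le2h\,h!\,T^{h-1}\epsilon_T\|v\|.$$

The right-hand side tends to zero as $T\to\infty$. □

**Lemma 4.2.** *On every path, $\sigma_t\le\epsilon^*$ implies $\sigma_t=0$.*

*Proof.* Suppose $0<\sigma_t\le\epsilon^*$. By Lemma 3.1, there is $s>t$ with $m(t,s)<\sigma_t$. Then $(t,s)$ is an $\epsilon^*$-return and $\varphi(z(t,s))<0$, contrary to Lemma 4.1. □

To finish, fix $T$ with $\epsilon_T\le\epsilon^*$. For every $t$, Lemma 4.2 gives $s\in[t,t+T)$ with $\sigma_s=0$. By (3.2), $m(t,s')\ge m(t,s)$ for all $s'\ge s$. The zero infimum in Lemma 3.1 is therefore attained before date $t+T$.

Thus $x_t^j$ equals one input coefficient minus a sum of fewer than $T$ net output coefficients. This leaves at most $|F|\,T^{|F|}$ possible values. Since $j$ was arbitrary, Proposition 4.1 follows. □

## 5 The Golden Rule

In this section $F$ need not be finite. A *program* is a finite sequence of plans. It is *feasible from $x$* if it can be carried out from the stock $x$ without consumption. A stock is *productive* if some program feasible from it has total net output $\gg0$.

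A *mixture* is a Borel probability measure $\mu$ on $F$. Put

$$a(\mu)=\int a\,d\mu,\qquad g^*=\max\{p\cdot a(\mu):a(\mu)\ge0\}.\tag{5.1}$$

The next two assumptions hold from now on. The second corresponds to uniqueness of the golden rule stock in the one-sector model.

**Assumption 5.1.** There is a productive stock.

**Assumption 5.2.** The maximum in (5.1) is attained by a unique mixture $\mu^*$.

Let $c^*=a(\mu^*)$. Let $J$ be the set of goods with $c^{*j}=0$, and let $I$ be its complement. Superscripts $I$ and $J$ denote subvectors. Assumption 5.1 gives $g^*>0$, so $I\ne\emptyset$.

Assumption 5.1 also gives Slater's condition for (5.1). Hence there is a multiplier $w\ge0$ such that, with $q=p+w$,

$$\ell(e)\equiv g^*-q\cdot a(e)\ge0\ \text{ on }F,\qquad\int\ell\,d\mu^*=0,\qquad w^I=0.\tag{5.2}$$

**Lemma 5.1.** *The support of $\mu^*$ consists of plans $e_0^*,\dots,e_d^*$ whose vectors $a^J(e_i^*)$ are affinely independent. In particular, $d\le|J|\le n-1$.*

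*Proof.* Otherwise there is a bounded measurable function $h$, not $\mu^*$-almost everywhere zero, with $\int h\,d\mu^*=0$ and $\int h\,a^J\,d\mu^*=0$. For small $\epsilon$, both mixtures $(1\pm\epsilon h)\mu^*$ satisfy the constraint in (5.1). Their average is $\mu^*$, so both are maximizers. This contradicts Assumption 5.2. □

We call the $e_i^*$ *golden plans*. Let $\alpha_i>0$ be their weights, and put $\alpha=(\alpha_1,\dots,\alpha_d)$. Let $\iota_i$ be the unit vectors of $\mathbb R^d$. By Lemma 5.1, there is an affine map $\psi:\mathbb R^n\to\mathbb R^d$, depending only on the coordinates in $J$, with

$$\psi(a(e_0^*))=\alpha,\qquad\psi(a(e_i^*))=\alpha-\iota_i\quad(1\le i\le d).\tag{5.3}$$

Averaging with the weights $\alpha_i$ gives $\psi(0)=0$, so $\psi$ is linear. The *phase* of a stock $x$ is the point

$$\theta(x)=\psi(x)\bmod\mathbb Z^d$$

of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

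We describe limits of optimal paths by laws on two-sided paths satisfying (2.2), with the product topology. A *golden process* is a stationary random path with $\mathbb E\|x_0\|<\infty$ and $\mathbb Eu_0=g^*$.

**Lemma 5.2.** *In a golden process, $e_t$ has law $\mu^*$. Almost surely, for all $t\in\mathbb Z$,*

$$c_t^J=0,\qquad\theta(x_t)=\theta(x_0)+t\alpha.\tag{5.4}$$

*Almost every ergodic component of a golden process is golden.*

*Proof.* Take any stationary process with integrable stocks, and let $\mu$ be the law of $e_0$. By (2.2), $a(\mu)=\mathbb Ec_0\ge0$. Hence $\mathbb Eu_0\le g^*$, with equality only if $\mu=\mu^*$. This proves the first and last claims. For a golden process, $\mathbb Ec_t^J=c^{*J}=0$, and (5.4) follows from (5.3). □

Extend a path from $y$ to negative dates by holding $y$ idle. The path *seen from date $s$* is $\{c_{s+t},x_{s+t},e_{s+t}\}_{t\in\mathbb Z}$. Let $N_\delta$ be a random date with $\mathbb P(N_\delta=t)=(1-\delta)\delta^t$ for $t\ge0$. The law of the path seen from $N_\delta$ records the discounted frequency of each pattern along it.

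**Proposition 5.1.** *Let $y$ be productive and $\delta_\nu\to1$. For each $\nu$, take an optimal path from $y$, seen from $N_{\delta_\nu}$. These laws are tight, and every weak limit point is a golden process. Thus the limit uses only the $d+1\le n$ golden plans and satisfies (5.4). Its stocks are almost surely nonconstant if $d\ge1$, and nonperiodic if $\alpha\notin\mathbb Q^d$.*

### 5.1 Proof of Proposition 5.1

For a feasible path, define the loss $L_t=H_t+R_t$, where

$$H_t=(1-\delta)\sum_{s\ge0}\delta^s\,q\cdot x_{t+s},\qquad R_t=\sum_{s\ge0}\delta^{s+1}[\ell(e_{t+s})+w\cdot c_{t+s+1}].$$

The first term is the cost of holding stocks. The second is the cost of using other plans or consuming goods in $J$. Summation by parts gives

$$\sum_{s\ge1}\delta^su_{t+s}=\frac{\delta g^*}{1-\delta}+q\cdot x_t-L_t.\tag{5.5}$$

Let $\Lambda_\delta(x)$ be the infimum of $L_0$ over feasible paths with $x_0=x$. By (5.5), an optimal path from $y$ satisfies

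$$L_t=\Lambda_\delta(x_t),\qquad L_0\le\Lambda_\delta(y)-w\cdot c_0\le\Lambda_\delta(y).\tag{5.6}$$

Since extra stock can be stored forever,

$$\Lambda_\delta(x+z)\le\Lambda_\delta(x)+q\cdot z\qquad(z\ge0).\tag{5.7}$$

Put $b=(n^2+1)M\mathbf 1$.

**Lemma 5.3.** *If $y$ is productive, then $\sup_\delta\Lambda_\delta(y)<\infty$.*

*Proof.* Repeat a feasible program with net output $\gg0$ until the stock is some $x\ge b$. Then use the golden plans with weights $\alpha_i$, ordered as in Lemma 3.2, and consume $c^*$ each period. Stocks remain within $n^2M$ of $x$, so this path is feasible and bounded. Only finitely many terms of $R_0$ are nonzero. □

**Lemma 5.4.** *Let $\delta_\nu\to1$. For each $\nu$, take a feasible path and a random date $\tau_\nu\ge0$ with finitely many values, independent of $N_{\delta_\nu}$. Suppose $\sup_\nu\mathbb EL_{\tau_\nu}<\infty$. Then the laws of the paths seen from $\tau_\nu+N_{\delta_\nu}$ are tight. Along any convergent subsequence, the limit is golden and satisfies*

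$$\mathbb E\,q\cdot x_0\le\liminf_\nu\mathbb EH_{\tau_\nu}.$$

*Proof.* Moving the date of observation by $t$ changes its law by at most $|t|(1-\delta_\nu)$ in total variation. Under the $\nu$th law, $q\cdot x_0$ has mean $\mathbb EH_{\tau_\nu}$, which is bounded. Hence each coordinate $x_t$ is tight. So is each $c_t$, by (2.2), and $F$ is compact.

The laws are therefore tight, and every limit is stationary. The stated inequality follows from lower semicontinuity.

Under the $\nu$th law, $\ell(e_0)+w\cdot c_1$ has mean $(1-\delta_\nu)\mathbb ER_{\tau_\nu}/\delta_\nu\to0$. Thus $\ell(e_0)=w\cdot c_1=0$ almost surely in the limit. It follows that $\mathbb Eu_1=\mathbb E\,q\cdot c_1=\mathbb E\,q\cdot a(e_0)=g^*$. □

By (5.6) and Lemma 5.3, Lemma 5.4 applies with $\tau_\nu=0$. The remaining assertions of Proposition 5.1 follow from Lemma 5.2, since $0<\alpha_i<1$ when $d\ge1$. □

## 6 Turnpike Properties

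Proposition 5.1 leaves two questions open. It does not exclude a collapse in the remote future. It also allows arbitrarily irregular fluctuations on top of the rotation. This section settles both for almost every finite technology.

**Assumption 6.1.** $F$ is finite, $d=|J|$, and $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$.

**Lemma 6.1.** *Fix $p$ and the number of nonidle plans. For Lebesgue almost every choice of their inputs and outputs, Assumption 5.1 implies Assumptions 5.2 and 6.1.*

*Proof.* For almost every choice, the net output coefficients are algebraically independent over $\mathbb Q(p^1,\dots,p^n)$. Let $\mu$ be an extreme point of the set of maximizers in (5.1). Let $A$ be its support, and let $J$ be the set of goods with $a^j(\mu)=0$. Since $g^*>0$, the idle plan is not in $A$.

The proof of Lemma 5.1 gives $|A|\le|J|+1$. The matrix $(a^j(e))_{j\in J,e\in A}$ has full rank and annihilates $\mu$. Hence $|A|=|J|+1$, and the weights are rational functions of this matrix. Consequently

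$$g^*=\sum_{j\notin J}p^j\sum_{e\in A}\mu(e)\,a^j(e)$$

is the value of a rational function of the net outputs.

This function depends on plan $e$ exactly when $e\in A$. It is invariant under rescaling of the net outputs of good $j$ exactly when $j\in J$. Distinct pairs $(A,J)$ thus give distinct functions, and hence distinct values by algebraic independence. So the maximizer is unique.

Finally, a rational linear relation among the weights would hold identically in the matrix. Every positive probability vector spans the kernel of some such matrix, so the relation is trivial. □

Assumption 6.1 holds for the rest of this section. Let $h^*$ be the infimum of $\mathbb E\,q\cdot x_0$ over golden processes.

**Proposition 6.1.** *Let $y$ be productive.*

*(i) There is $B<\infty$ such that, for $\delta$ close to one, every optimal path from $y$ satisfies*

$$\sum_{s\ge1}\delta^su_{t+s}\ge\frac{\delta g^*}{1-\delta}-B\qquad\text{for all }t\ge0.$$

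*(ii) Let $\epsilon>0$. For $\delta$ close to one, every optimal path from $y$ uses only golden plans at all dates $t\ge\epsilon/(1-\delta)$.*

*(iii) Let $\delta_\nu\to1$. For each $\nu$, take an optimal path from $y$ and a random date $\tau_\nu\ge0$ with finitely many values, independent of $N_{\delta_\nu}$. The laws of the paths seen from $\tau_\nu+N_{\delta_\nu}$ are tight. Every limit point is a golden process with $\mathbb E\,q\cdot x_0=h^*$.*

We call any limit point in (iii) a *turnpike*. A turnpike thus sustains golden rule consumption with the smallest possible mean value of stocks. The definition covers limits of the cycles in Proposition 4.2(i), since $\tau_\nu$ can be uniform over one late period.

Write $U=\{u_t\}_{t\in\mathbb Z}$. The following is the main result of this section.

**Proposition 6.2.** *Every turnpike has the following properties.*

*(i) The phase $\theta(x_0)$ is uniformly distributed on $\mathbb T^d$ and advances by $\alpha$ each period.*

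*(ii) There are Borel sets $E_1\subset E_2\subset\cdots$ in $\mathbb T^d\times\mathbb R^{\mathbb Z}$ whose union contains $(\theta(x_0),U)$ almost surely. Each $E_N$ is invariant under the time shift up to a null set, and contains at most $N$ sequences over each phase.*

*(iii) If $d\ge1$, then almost surely $U$ is not eventually periodic.*

By (ii), almost every ergodic component of $\{\theta(x_t),u_t\}$ is a finite-to-one extension of the rotation. This process therefore has zero entropy, since a rotation has zero entropy and a finite extension adds none (Abramov and Rokhlin, 1962). We do not claim that the turnpike is unique, or that $N$ is bounded across components.

When $d\ge1$, optimal cycles must therefore lengthen as $\delta\to1$. To obtain a rate, let $\varphi^j$ be the form (4.1) for good $j$, and consider the following condition. There are $\kappa,\gamma>0$ such that, for every $j$ and every integer vector $z$,

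$$\varphi^j(z)=0\quad\text{or}\quad|\varphi^j(z)|\ge\kappa\|z\|^{-\gamma}.\tag{6.1}$$

By the Borel–Cantelli lemma, this holds for almost every finite technology, with any $\gamma>2|F|$.

**Proposition 6.3.** *Let $y$ be productive and $d\ge1$. Let $P(\delta)$ be the smallest period of an eventually periodic optimal path from $y$. Then $P(\delta)\to\infty$ as $\delta\to1$. Under (6.1), there are $\gamma_2>\gamma_1>0$ such that, for $\delta$ close to one,*

$$(1-\delta)^{-\gamma_1}\le P(\delta)\le(1-\delta)^{-\gamma_2}.$$

### 6.1 Proof of Proposition 6.1

Since $d=|J|$, the map $\psi$ is an isomorphism from $\mathbb R^J$ to $\mathbb R^d$. Moreover,

$$w^J\gg0,\qquad\ell(e)>0\ \text{ for every nongolden plan }e.\tag{6.2}$$

Indeed, suppose $\ell(e)=0$ for a nongolden plan, or $w^j=0$ for some $j\in J$. Perturb $\mu^*$ to give $e$ a small weight in the first case, or to make the net output of $j$ slightly positive in the second. The weights $\alpha_i$ can be adjusted to keep the remaining net outputs in $J$ at zero. Since $p\cdot a(\mu)=g^*-\int\ell\,d\mu-w\cdot a(\mu)$, this gives a second maximizer in (5.1).

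**Lemma 6.2.** *In a golden process, $\theta(x_0)$ is uniform and $x_0^J$ has an absolutely continuous law. Almost surely:*

*(i) $\sigma_t^j>0$ for all $t$ and all $j\in J$;*

*(ii) every good in $I$ is consumed at arbitrarily late dates;*

*(iii) there are $1\le t<s$ with $\sum_{r=t}^{s-1}a(e_r)\gg0$;*

*(iv) there are $t<s$ with $x_t^J\gg x_s^J$.*

*Proof.* By Lemma 5.2, we may assume that the process is ergodic. The law of $\theta(x_0)$ is invariant under rotation by $\alpha$, so it is uniform by rational independence. A null set in $\mathbb R^J$ has a null image under $\theta$. This gives absolute continuity, and hence (i). Part (ii) follows from $\mathbb Ec_0^I\gg0$ and the ergodic theorem.

If $J\neq\emptyset$, the support of $x_0^J$ has positive Lebesgue measure. By Fubini's theorem, it contains two points $\xi$ and $\xi+\eta\mathbf 1$ with $\eta>0$. Almost every path visits the $\eta/3$-neighborhood of each at arbitrarily late dates. This gives (iv).

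Net output in $J$ between $t$ and $s$ equals $x_s^J-x_t^J$. For fixed $t$, average net output in $I$ tends to $c^{*I}\gg0$ as $s\to\infty$. This gives (iii). □

**Lemma 6.3.** *Let $x,x'\ge b$ and $\eta>0$. Some program of golden plans, feasible from $x$, ends at a stock $x''\ge x'$ with $x''^J\le x'^J+\eta\mathbf 1$.*

*Proof.* By Kronecker's theorem, there are arbitrarily large integers $T$, and integers $N_1,\dots,N_d$, with

$$T\alpha-(N_1,\dots,N_d)\in\psi\big((x'-x)^J+(0,\eta)^J\big).$$

Put $N_0=T-\sum_{i\ge1}N_i$ and $x''=x+\sum_{i=0}^dN_i\,a(e_i^*)$. By (5.3), $x''^J-x'^J\in(0,\eta)^J$. Since $N_i=T\alpha_i+O(1)$, for large $T$ all $N_i$ are positive and $x''^I\ge x'^I$.

Order the plans by Lemma 3.2, with weights $N_i/T$. Stocks stay within $n^2M$ of the segment from $x$ to $x''$, so the program is feasible. □

**Lemma 6.4.** *Suppose a program of golden plans with net output $\gg0$ is feasible from $x$. Then $\limsup_{\delta\to1}\Lambda_\delta(x)\le h^*$.*

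*Proof.* Let $\eta>0$. Take an ergodic golden process whose mean value of stocks is at most $h^*+\eta$. Fix a sample path $\{\tilde c_r,\tilde x_r,\tilde e_r\}$ that uses only golden plans, satisfies (5.4), and has forward time averages of $q\cdot\tilde x_r$ converging to this mean. By Lemma 6.2(iv), we may also assume that $\Delta=\tilde x_t^J-\tilde x_s^J\gg0$ for some $t<s$.

Choose an integer $K\ge1$ with $K\Delta\ge b^J$, and define

$$x'^J=\tilde x_s^J+K\Delta,\qquad x'^I=\tilde x_s^I+b^I+K(s-t)M\mathbf 1.$$

From $x$, repeat the given program until the stock is at least $b$. Use Lemma 6.3 to reach $x''\ge x'$, with excess at most $\eta$ in each good in $J$.

Next carry out $\tilde e_t,\dots,\tilde e_{s-1}$ exactly $K$ times. This is feasible in $J$, because each repetition starts with at least $\tilde x_t^J$. It is feasible in $I$ by the choice of $x'^I$. The resulting stock is at least $\tilde x_s$, again with excess at most $\eta$ in $J$.

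Consume the excess in $I$, store the excess in $J$, and follow the sample path from date $s$ on. The path so constructed has $R_0=0$. Convergence of time averages implies convergence of discounted averages, so

$$\limsup_{\delta\to1}H_0\le h^*+\eta+\eta\,q\cdot\mathbf 1.$$

Let $\eta\to0$. □

**Lemma 6.5.** *Let $B_0<\infty$ and $\eta>0$. For $\delta$ close to one, every optimal path with $L_0\le B_0$ has a date $t\in[1,\eta/(1-\delta)]$ with $L_t\le h^*+\eta$.*

*Proof.* Suppose there are counterexamples with $\delta_\nu\to1$. By Lemma 5.4, we may assume that these paths, seen from $N_{\delta_\nu}$, converge in law to a golden process.

Let $G_K$ be the set of paths having dates $1\le t<s\le K$ such that $\|x_t\|<K$ and $e_t,\dots,e_{s-1}$ are golden plans with total net output $\gg0$. This set is open because $F$ is finite. By Lemma 6.2(iii), its probability under the limit exceeds $e^{-\eta/2}$ for some $K$. On the other hand,

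$$\mathbb P\Big(N_{\delta_\nu}>\frac{\eta}{2(1-\delta_\nu)}\Big)\to e^{-\eta/2}.$$

For large $\nu$, the $\nu$th path therefore starts such a program at a date $t_\nu\in[1,\eta/(1-\delta_\nu)]$, from a stock $z_\nu$ with $\|z_\nu\|<K$. Passing to a subsequence, assume that the program is fixed and that $z_\nu$ converges.

Let $z$ be the coordinatewise infimum of $z_\nu$ over $\nu\ge\nu_0$. The program is feasible from $z$. For $\nu_0$ large, $q\cdot(z_\nu-z)\le\eta/2$ whenever $\nu\ge\nu_0$. By (5.6), (5.7), and Lemma 6.4,

$$L_{t_\nu}\le\Lambda_{\delta_\nu}(z)+\eta/2\le h^*+\eta$$

for large $\nu$, a contradiction. □

**Lemma 6.6.** *Let $y$ be productive. There is $B<\infty$ with the following property. For every $\epsilon>0$ and all $\delta$ sufficiently close to one, every optimal path from $y$ satisfies $L_t\le B$ for all $t$, and*

$$h^*-\epsilon\le H_t\le L_t\le h^*+\epsilon\qquad\text{for all }t\ge\epsilon/(1-\delta).$$

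*Proof.* Let $B_0=\max\{\sup_\delta\Lambda_\delta(y),\,h^*+1\}$. Choose $\eta\in(0,\min\{1,\epsilon\})$ with $4^\eta(h^*+\eta)\le h^*+\epsilon$.

Apply Lemma 6.5 successively to tails of the path. This gives dates $0=t_0<t_1<\cdots$, with gaps at most $\eta/(1-\delta)$, such that $L_{t_i}\le h^*+\eta$ for $i\ge1$.

All terms of the loss are nonnegative, so $L_{t+s}\le\delta^{-s}L_t$. Also $\delta^{-\eta/(1-\delta)}\le4^\eta$ for $\delta\ge1/2$. Both upper bounds follow, with $B=4B_0$.

If the lower bound failed at dates $\tau_\nu$ with $\delta_\nu\to1$, Lemma 5.4 would give a golden process with $\mathbb E\,q\cdot x_0<h^*$. This is impossible. □

Part (i) of Proposition 6.1 now follows from (5.5). For (ii), Lemma 6.6 gives $\delta\ell(e_t)\le R_t\le2\epsilon$ when $t\ge\epsilon/(1-\delta)$. It suffices to consider small $\epsilon$, and then $e_t$ is golden by (6.2).

For (iii), Lemmas 5.4 and 6.6 show that the laws are tight and that their limit points are golden. Choose $\epsilon_\nu\to0$ so slowly that Lemma 6.6 applies to $(\epsilon_\nu,\delta_\nu)$ for large $\nu$. Adding $\lceil\epsilon_\nu/(1-\delta_\nu)\rceil$ to $\tau_\nu$ changes the law by at most $\epsilon_\nu+1-\delta_\nu$ in total variation, so the limit points are unchanged. Lemma 5.4 then gives $\mathbb E\,q\cdot x_0\le h^*$. Equality holds by the definition of $h^*$. □

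### 6.2 Proof of Proposition 6.2

Part (i) follows from Lemmas 5.2 and 6.2. For (ii), we show that the endpoints of a segment determine the value of consumption along it. The idea resembles uniqueness of minimal segments in Aubry and Le Daeron (1983), although no order structure is available here.

Fix a turnpike, and a sequence $\delta_\nu\to1$ along which the laws converge to it. Let $\Omega$ be the set of paths in its support that use only golden plans and satisfy (5.4) and Lemma 6.2(i)–(ii). Then $\Omega$ has probability one.

**Lemma 6.7.** *(i) There is a countable set $\Gamma$ such that $x_t^I\in\Gamma$ for every path in $\Omega$ and every $t$.*

*(ii) Take a path in $\Omega$ and dates $t<s$. Consider another feasible segment on these dates, marked by primes. Suppose that $x'_t=x_t$, $x'_s=x_s$, and the primed segment has positive slack in all goods in $J$ at dates $t,\dots,s-1$. Then, for all large $\nu$,*

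$$\sum_{r=t+1}^s\delta_\nu^{\,r-t}(u_r-u'_r)\ge0.\tag{6.3}$$

*Proof.* Each neighborhood of the given path has probability bounded away from zero under the $\nu$th law, for large $\nu$. The dates of observation tend to infinity in probability. Hence the path is the limit, along the whole sequence, of the $\nu$th optimal path seen from some date $t_\nu\to\infty$. Since $F$ is finite, the plans agree exactly on any fixed window for large $\nu$.

Let $j\in I$. The limit path consumes $j$ at some date after $s$, and so do the approximating paths for large $\nu$. By Corollary 3.1, their stocks of $j$ on $[t,s]$ are determined by a fixed finite string of plans. These stocks therefore equal the limiting ones exactly. They are integer combinations of the coefficients of $F$, which proves (i).

Let $j\in J$. For large $\nu$, the approximating paths have positive slack in $j$ on $[t,s]$. By Corollary 3.1, they consume none of it at dates $t+1,\dots,s$.

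The $\nu$th path thus has consumption exactly $c_r$ at these dates. Its stocks on $[t,s]$ are $x_r+\xi_\nu$, where $\xi_\nu^I=0$ and $\xi_\nu\to0$. Replace this segment by the primed segment, with $\xi_\nu$ added to its stocks. The endpoints match, and positive slack makes the replacement feasible for large $\nu$. Optimality gives (6.3). □

**Lemma 6.8.** *If two paths in $\Omega$ have the same stock at date $t$ and the same stock at date $s>t$, they have the same values $u_{t+1},\dots,u_s$.*

*Proof.* Apply Lemma 6.7(ii) in both directions. The polynomial in (6.3) vanishes at infinitely many distinct $\delta_\nu$, so all its coefficients are zero. □

Define the *label* of a stock by $\lambda(x)=(\lfloor\psi(x)\rfloor,x^I)$, with the integer part taken coordinatewise. A stock is determined by its phase and its label. On $\Omega$, labels belong to the countable set $\mathbb Z^d\times\Gamma$. Given $\epsilon>0$, choose a finite set $K$ of labels with $\mathbb P(\lambda(x_0)\notin K)\le\epsilon$.

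Let $\mathbb P_\theta$ be the conditional law of the path given $\theta(x_0)=\theta$, and let $Q_\theta$ be the corresponding law of $U$. Let $D_T$ be the event that $\lambda(x_{-T})$ or $\lambda(x_T)$ lies outside $K$. By stationarity, $\mathbb P(D_T)\le2\epsilon$.

By (5.4), $\theta$ determines the phases at dates $\pm T$. By Lemma 6.8, the paths in $\Omega\setminus D_T$ with phase $\theta$ therefore give at most $|K|^2$ strings $(u_{-T+1},\dots,u_T)$. This bound does not depend on $T$.

Under the nonatomic part of $Q_\theta$, the largest mass of a single string tends to zero as $T\to\infty$. Otherwise, for some $\eta>0$, the strings of mass at least $\eta$ would form an infinite tree with finite levels. An infinite branch would then be an atom.

For almost every $\theta$, the nonatomic part thus has total mass at most $\liminf_T\mathbb P_\theta(D_T)$. By Fatou's lemma, its mean mass is at most $2\epsilon$. Since $\epsilon$ is arbitrary, $Q_\theta$ is purely atomic for almost every $\theta$. Define

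$$E_N=\{(\theta,U):Q_\theta(\{U\})\ge1/N\}.$$

Each section of $E_N$ has at most $N$ elements, and the union of the $E_N$ has probability one. By stationarity, the shift carries $Q_\theta$ to $Q_{\theta+\alpha}$ for almost every $\theta$. Hence $E_N$ is invariant up to a null set. This proves (ii).

For (iii), consider an ergodic component that is golden and concentrated on $\Omega$, as almost all are. Its stock $x_0^J$ has an absolutely continuous law, $x_0^I$ lies in $\Gamma$, and $q^J\ne0$. Hence $q\cdot x_0$ has no atoms. By (5.2),

$$u_{t+1}=g^*+q\cdot x_t-q\cdot x_{t+1}.$$

Suppose that $U$ is eventually periodic with positive probability in this component. By ergodicity and stationarity, there is a fixed $P\geq1$ such that $u_{t+P}=u_t$ for all $t$, almost surely. Then $q\cdot x_{t+P}-q\cdot x_t$ does not depend on $t$, so it equals its mean, zero.

The process $\{q\cdot x_t\}$ is thus ergodic and periodic, and so takes finitely many values. This contradicts the absence of atoms. □

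### 6.3 Proof of Proposition 6.3

Let $\delta$ be close to one, and take an optimal path from $y$ with eventual period $P$. By Proposition 6.1(ii), its cycle uses only golden plans. Total consumption over one cycle is therefore $z=\sum_iN_i\,a(e_i^*)$, with nonnegative integers $N_i$ summing to $P$.

We have $\theta(z)=P\alpha\ne0$ in $\mathbb T^d$, so $z^j>0$ for some $j\in J$. Averaging $R_t\le B$ over one cycle gives $\delta\,w\cdot z\le B(1-\delta)P$. By (6.2), there is a constant $C'$ such that

$$0<z^j\le C'(1-\delta)P.$$

Bounded periods allow only finitely many vectors $z$, so $P(\delta)\to\infty$. Under (6.1), $z^j\ge\kappa P^{-\gamma}$. This proves the lower bound for any positive $\gamma_1<1/(1+\gamma)$.

For the upper bound, take any optimal path, fix $j$ and $t$, and put $m_T=\min_{t\le s<t+T}m^j(t,s)$. Suppose $m_{T+1}<m_T$. By (4.2), the difference is a nonzero value of $|\varphi^j|$ at an integer vector of norm at most $T$. By (6.1) and Lemma 3.1,

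$$\kappa T^{-\gamma}\le m_T\le C\delta^T/(1-\delta)^2.$$

For $T\ge T_0\equiv\lceil(1-\delta)^{-2}\rceil$, the last expression is at most $CTe^{-\sqrt T}$. When $\delta$ is close to one, the displayed inequalities therefore fail for all $T\ge T_0$. Hence $m_{T_0}=\lim_Tm_T=0$.

As in Subsection 4.1, optimal stocks then belong to a set with at most $(|F|\,T_0^{|F|})^n$ elements. The proof of Proposition 4.2(i) bounds $P(\delta)$ by this number. □

## 7 An Example in Every Dimension

Let $n=d+1\ge2$. Goods $1,\dots,d$ are components, and good $n$ is a final product. Besides the idle plan there are $d+1$ plans. For $1\le j\le d$, plan $e_j^*$ needs no input and makes one unit of component $j$. The assembly plan $e_0^*$ uses up a vector $\beta\gg0$ of components and makes one unit of the final product.

Assume that $1,\beta^1,\dots,\beta^d$ are linearly independent over $\mathbb Q$, and that

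$$p^n=1,\qquad0<p^j<\alpha_0\equiv\frac{1}{1+\sum_i\beta^i}\quad(1\le j\le d).$$

Every stock is productive. At the prices $q=(\alpha_0,\dots,\alpha_0,1)$, each nonidle plan earns $\alpha_0$. It follows that $g^*=\alpha_0$, and that the unique golden mixture has weights $\alpha_0$ and $\alpha_j=\beta^j\alpha_0$. Thus Assumptions 5.1, 5.2, and 6.1 hold with $d=n-1$.

The weights and prices solve nonsingular linear systems, and the inequalities in (6.2) are strict. Hence $d=n-1$ persists under small changes in the nonidle plans.

**Proposition 7.1.** *Let $W=\theta([0,1)^d\times\{0\})$. In every turnpike of this economy, almost surely, for all $t$,*

$$u_t=\begin{cases}1&\text{if }\theta(x_0)+t\alpha\in W,\\0&\text{otherwise.}\end{cases}$$

*Proof.* By Lemma 3.1, the final product is never stored. Thus, in a turnpike, $u_t=1$ if $e_{t-1}=e_0^*$, and $u_t=0$ otherwise. Almost surely, the path lies in $\Omega$, uses each golden plan infinitely often in both directions of time, and has no component stock equal to one.

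Suppose $e_{t-1}=e_0^*$ and $x_t^j>1$. Postpone the last preceding use of $e_j^*$ to date $t-1$, and advance the intervening plans by one period. This preserves the endpoints and positive slack in components. It also brings consumption forward, contrary to Lemma 6.7(ii). Hence $x_t^J\in[0,1)^d$ after every assembly, and $\theta(x_t)\in W$.

Conversely, suppose $\theta(x_t)=\theta(x')$ with $x'^J\in[0,1)^d$. By (5.3), there are integers $N_0,\dots,N_d$ summing to zero such that

$$x'^J=x_t^J-N_0\beta+(N_1,\dots,N_d).$$

Choose a date $s$, immediately following an assembly, such that the signed number of assemblies from $t$ to $s$ is $N_0$. Both $x_s^J$ and $x'^J$ lie in $[0,1)^d$, and they agree modulo $\mathbb Z^d$. They are therefore equal.

It follows that the signed number of uses of each $e_j^*$ from $t$ to $s$ is $N_j$. Thus $s-t=\sum_iN_i=0$, and $u_t=1$. □

The example also shows that Section 4 needs $p\gg0$. Set $p^1=\dots=p^d=0$ and $y=0$. The $K$th assembly cannot take place before date $K-1+\sum_j\lceil K\beta^j\rceil$, and a single path attains this bound for every $K$. Every optimal path must then attain it, at every discount factor. The final product is consumed with the irrational frequency $\alpha_0$, so its consumption never becomes periodic.
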